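# A Cube-Root Law for Subspace Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting a $d$-dimensional projection with small margin error on a sample of equivalence constraints is a nonconvex problem. We determine what the nonconvexity costs. At margin $\gamma$, the worst-case gap between projections and their convex hull is asymptotic to $\kappa(\gamma^2d)^{-1/3}$ as $\gamma\to0$ and $\gamma^2d\to\infty$, with an explicit constant $\kappa\approx0.224$. A polynomial-time rounding algorithm attains this bound for every sample size, and improving its order is NP-hard. We also find the sharp leading term for the loss in the minimal margin over $m$ constraints.

## 1 Introduction

A learner who has seen which pairs of objects belong together can store this experience in a metric. Maurer [13] proposed to use the metric induced by a $d$-dimensional orthogonal projection in a Hilbert space, and bounded its risk in terms of an empirical margin error. He observed that passing to the hinge loss does not make the minimization of this error convex, because the projections do not form a convex set. His algorithm, hyperbolic PCA, minimizes an affine majorant instead. Later methods such as [14] and [10] work with regularized positive operators in place of projections.

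Here we ask how large the obstacle really is: how much better than a single projection can a mixture of projections be? The answer tends to zero like $(\gamma^2d)^{-1/3}$, uniformly in the sample, and we find the leading constant. The same order marks the limit of efficient approximation, even when some projection fits the sample perfectly.

The closest earlier results concern rank reduction for semidefinite programs. Extreme point arguments (Pataki [16], Tantipongpipat et al. [19]) give bounds which deteriorate with the square root of the sample size. Random linear maps (Johnson and Lindenstrauss [9], So, Ye and Zhang [17]) tolerate large samples, but do not respect the bound on the operator norm. Sampling a projection which commutes with the mixture (Warmuth and Kuzmin [20]) is unbiased, but its errors need not decrease with $d$. Our method first drives the eigenvalues towards $0$ and $1$ by a matrix martingale, and then folds the remaining small eigenvalues into the leading $d$ dimensions.

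Section 2 fixes notation and section 3 states the results. Sections 4 and 5 develop the algorithm. Section 6 constructs the extremal samples and section 7 proves hardness.

## 2 Margin functionals for mixed projections

Let $H$ be an infinite dimensional real Hilbert space. A sample consists of $m$ *equivalence constraints* $(x_i,x_i',r_i)\in H^2\times\{-1,1\}$. Positive constraints have $r_i=1$ and indicate equal labels. We put $v_i=x_i-x_i'$ and assume $\|v_i\|\le1$.

The set of $d$-dimensional orthogonal projections is $\mathcal P_d$. We write $\mathcal F_d$ for the set of symmetric finite rank operators with $0\le T\le I$ and $\operatorname{tr}T\le d$. Its members of trace $d$ form the convex hull of $\mathcal P_d$, often called the Fantope. Allowing smaller traces changes nothing on a finite sample, since trace can be added orthogonally to the data.

For $T\in\mathcal F_d$ and a threshold $c\in[0,1]$, the margin of the $i$-th constraint is
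$$M_i(T,c)=r_i\left(c^2-\langle Tv_i,v_i\rangle\right).$$
For $\gamma\in(0,1]$ let $h_\gamma(t)=(1-t/\gamma)_+$ and $f_\gamma=\min\{1,h_\gamma\}$. The hinge loss, the margin error of [13] and the minimal margin are
$$\hat L_\gamma=\frac1m\sum_i h_\gamma(M_i),\qquad \hat R_\gamma=\frac1m\sum_i f_\gamma(M_i),\qquad \hat M=\min_iM_i .$$

Minimizing $\hat L_\gamma$ over $T\in\mathcal F_d$ and $c^2$ is a semidefinite program on the span of the data. It is closely tied to hyperbolic PCA: each step of the Frank-Wolfe method [8] on a smoothed hinge loss is a hyperbolic PCA with individually weighted pairs.

Throughout, $C$ denotes an absolute constant which may change between occurrences, and $\langle A,T\rangle=\operatorname{tr}AT$ for operators. We use $g$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Let $z\approx0.307$ be the positive solution of $2z\Phi(z)=\varphi(z)$, and set
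$$s_*=(54z)^{-1/3},\qquad \eta_*=zs_*,\qquad \kappa=\mathbb E(\eta_*+s_*g)_+\approx0.224 .$$
Since $\kappa=\eta_*\Phi(z)+s_*\varphi(z)$, we have
$$54\eta_*s_*^2=1,\qquad \kappa=\tfrac32s_*\varphi(z)=3\eta_*\Phi(z).\tag{1}$$

## 3 Approximation bounds for subspace selection

**Theorem 1.** *Suppose that $\varepsilon=(\gamma^2d)^{-1/3}\le1$.*

*(i) Given a sample, $T\in\mathcal F_d$ and $c$, a randomized polynomial-time algorithm returns $P\in\mathcal P_d$ and $c'$ with*
$$\mathbb E\,\hat L_\gamma(P,c')\le\hat L_\gamma(T,c)+\kappa\varepsilon+C\varepsilon^{3/2}.$$
*The same holds with $\hat R_\gamma$ on both sides.*

*(ii) There is a sample on which $\hat L_\gamma(T,c)=0$ for some $T\in\mathcal F_d$ and $c$, while all $P\in\mathcal P_d$ and all $c'$ satisfy*
$$\hat L_\gamma(P,c')\ge\hat R_\gamma(P,c')\ge\kappa\varepsilon-C\varepsilon\left(\gamma+\sqrt\varepsilon\right).$$

For either loss the worst-case gap is therefore $(\kappa+o(1))\varepsilon$ as $\gamma,\varepsilon\to0$. The output lies in $\mathcal P_d$, so the generalization bound of [13] applies to it. If every constraint must keep its margin, the sample size enters logarithmically.

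**Theorem 2.** *Suppose that $m\ge2$ and*
$$\omega=\left(\frac{\ln m}{4\gamma^2d}\right)^{1/3}\le\frac14 .$$

*(i) If $T\in\mathcal F_d$ and $\hat M(T,c)\ge\gamma$, the same algorithm with different parameters achieves*
$$\mathbb E\,\hat M(P,c')\ge\gamma\left(1-\omega-C\omega^{3/2}\right).$$

*(ii) If $\gamma\to0$, $\omega\to0$ and $\ln d/\ln m\to0$, there are samples of size $m$ on which $\mathcal F_d$ attains minimal margin $\gamma$, while $\mathcal P_d$ attains at most $\gamma(1-\omega+o(\omega))$.*

The order in Theorem 1 is not an artifact of the relaxation.

**Theorem 3.** *There is an absolute constant $\nu>0$ with the following property. For every fixed rational $\gamma\in(0,1/8]$ it is NP-hard, given $d$ and a sample, to distinguish between the cases*

*(a) $\hat L_\gamma(P,c)=0$ for some $P\in\mathcal P_d$ and some $c$;*

*(b) $\hat R_\gamma(P,c)>\nu(\gamma^2d)^{-1/3}$ for all $P\in\mathcal P_d$ and all $c$.*

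In Theorem 3 the sample is encoded by the signs $r_i$ and the rational matrices $v_iv_i^{\top}$. In Theorems 1 and 2 we count real arithmetic, eigendecompositions and Gaussian draws as operations. The polynomial running time is large and has not been optimized.

For comparison, Theorem 1.8 of [19] preserves $m$ linear measurements of a member of $\mathcal F_d$ exactly, using rank at most $d+\sqrt{2m}$. Shrinking the operator first turns this into an excess loss of $O(\sqrt m/d)$. That is preferable for small samples, but trivial once $m\ge d^2$. Subsampling, and balancing against the estimation error $O(\gamma^{-1}\sqrt{d/m})$, gives only $O((\gamma^2d)^{-1/4})$. To retain a fraction $1-\omega$ of the minimal margin, the extreme point method needs $d$ of order $\sqrt m/\omega$, whereas Theorem 2 needs about $\ln m/(4\gamma^2\omega^3)$.

Our lower bounds concern margins, which control both the bound of [13] and the stability of decisions under perturbation of the inputs. They say nothing about the plain classification error. That error is scale invariant, so a Gaussian random map can be rescaled to a contraction without affecting it. The same rescaling can cost a constant fraction of the margin, however large $d$ is.

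## 4 Folding and polarization

Fix an $m$-dimensional subspace $H_0$ containing the $v_i$. Compressing $T$ to $H_0$ preserves its margins and its membership in $\mathcal F_d$. In this section and the next we therefore let members of $\mathcal F_d$ act on $H_0$. A standard dilation shows that it suffices to construct a contraction.

**Lemma 1.** *If $B:H_0\to\mathbb R^d$ is linear and $\|B\|\le1$, there is $P\in\mathcal P_d$ with $\|Pv\|=\|Bv\|$ for all $v\in H_0$.*

*Proof.* Take an isometry $J:\mathbb R^d\to H_0^\perp$. Then $Q=B^*+J(I-BB^*)^{1/2}$ is an isometry of $\mathbb R^d$ into $H$, and $Q^*v=Bv$ on $H_0$. Put $P=QQ^*$. □

If $m\le d$ we can take $B=T^{1/2}$ and lose nothing, so we assume $m>d$.

For $A\in\mathcal F_d$ let $\delta(A)$ be the sum of all eigenvalues except the $d$ largest. By Ky Fan's maximum principle
$$\delta(A)\le\langle A,I-T\rangle\qquad\text{for all }T\in\mathcal F_d.\tag{2}$$
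The next lemma removes this tail at the price of a uniform shrinkage. Its comparison of consecutive blocks is familiar from compressed sensing [3].

**Lemma 2 (folding).** *Let $A\in\mathcal F_d$ and $\lambda=d/(d+\delta(A))$. One can sample a contraction $B:H_0\to\mathbb R^d$ such that, for $\|v\|\le1$, the variable $Y=\|Bv\|^2-\lambda\langle Av,v\rangle$ satisfies*
$$\mathbb Ee^{tY}\le e^{Ct^2/d}\qquad\text{for all }t\in\mathbb R.$$

*Proof.* Diagonalize $A$ with decreasing eigenvalues, pad with zeros, and split it into $d\times d$ diagonal blocks $A_0,\dots,A_q$. With independent Haar orthogonal matrices $U_0,\dots,U_q$ define
$$K=\lambda\sum_{j\ge1}U_jA_jU_j^*,$$
$$B=\left[(I-K)^{1/2}U_0A_0^{1/2},\ U_1(\lambda A_1)^{1/2},\ \dots,\ U_q(\lambda A_q)^{1/2}\right].$$
Since $\|A_j\|\le\operatorname{tr}A_{j-1}/d$, we have $\|K\|\le\operatorname{tr}A/d\le1$. So $B$ is well defined and $BB^*\le(I-K)+K=I$. The choice of $\lambda$ gives $\operatorname{tr}(I-K)=\lambda d$.

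Split $v$ into corresponding blocks $v^{(j)}$. Put $y_0=A_0^{1/2}v^{(0)}$ and $y_j=(\lambda A_j)^{1/2}v^{(j)}$ for $j\ge1$. The partial sums $b_j=\sum_{i=1}^jU_iy_i$ have norm at most $1$, being images under $B$ of truncations of $v$. We have
$$Y=\sum_{j\ge1}2\langle b_{j-1},U_jy_j\rangle+\Big(2\langle(I-K)^{1/2}b_q,U_0y_0\rangle+\langle(I-K)U_0y_0,U_0y_0\rangle-\lambda\|y_0\|^2\Big).$$
Reveal the matrices in the order $U_1,\dots,U_q,U_0$. Given its predecessors, the term belonging to $U_j$ is a centered, $4\|y_j\|$-Lipschitz function of a uniform unit vector. By concentration on the sphere [11], its conditional moment generating function is at most $\exp(Ct^2\|y_j\|^2/d)$. Finally $\sum_j\|y_j\|^2\le1$. □

To make the tail small we move $T$ towards a projection. Progress is measured by
$$V(T)=\operatorname{tr}(T-T^2)\le m/4 .$$
The construction is a matrix relative of the random walks used in discrepancy theory ([2], [12]), with a state-dependent covariance as in stochastic localization [5].

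**Lemma 3 (polarization).** *Let $T\in\mathcal F_d$ and $1\le\ell\le b<V(T)$. In polynomial time one can sample $T'\in\mathcal F_d$ with*
$$V(T')\le b,\qquad \mathbb E\langle T,T-T'\rangle^2\le d,$$
*such that for $\|v\|\le1$ and every convex 1-Lipschitz function $F$*
$$\mathbb EF\big(\langle(T'-T)v,v\rangle\big)\le\mathbb EF\left(\frac{\chi g}{\sqrt{8V(T)}}\right)+C\left(e^{-\ell}+m^{-2}\right),$$
*where $\chi=1+C\sqrt{\ell/b}$.*

*Proof. The walk.* Put $\alpha=m^{-14}$, $T_0=T$, $W_j=T_j-T_j^2$ and $V_j=\operatorname{tr}W_j$. While $V_j>b$, pass to an eigenbasis of $T_j$, with eigenvalues $t_p$, and let $w_p=t_p(1-t_p)$. Set $T_{j+1}=T_j+\Delta_j$, where
$$\Delta_j=s_jW_j^{1/2}\,\Xi\,W_j^{1/2},\qquad s_j^2=\frac{\alpha V_j}{V_j^2-\operatorname{tr}W_j^2}.$$
Here $\Xi$ is a fresh symmetric matrix with zero diagonal and independent uniform signs above it. Since $w_p\le1/4$,
$$\frac{\alpha}{V_j}\le s_j^2\le\left(1+\frac1{3b}\right)\frac\alpha{V_j}.\tag{3}$$

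We have $s_j\|\Xi\|\le s_jm\le1$, so $-W_j\le\Delta_j\le W_j$ and $0\le T_{j+1}\le I$. The zero diagonal gives $\operatorname{tr}\Delta_j=\operatorname{tr}T_j\Delta_j=0$. Hence $T_{j+1}\in\mathcal F_d$ and
$$V_{j+1}=V_j-\operatorname{tr}\Delta_j^2=(1-\alpha)V_j .$$
The sequence $V_j$ is thus deterministic. The walk stops after $N\le\lceil\alpha^{-1}\ln m\rceil$ steps, and we set $T'=T_N$. Summing geometric series gives
$$\sum_{j<N}\alpha V_j\le V_0,\qquad\sum_{j<N}\frac\alpha{V_j}\le\frac1b.\tag{4}$$

Write $\mathbb E_j$ for expectation given the first $j$ steps. The martingale differences $\langle T,\Delta_j\rangle$ have conditional variance at most $s_j^2\operatorname{tr}T^2/8\le s_j^2d/8$. With (3) and (4) this proves $\mathbb E\langle T,T-T'\rangle^2\le d$.

*The variance in a fixed direction.* Let $a_j=\langle W_jv,v\rangle\le1/4$ and $X_j=\langle\Delta_jv,v\rangle$. In the current eigenbasis
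$$a_{j+1}=a_j+X_j'-\|\Delta_jv\|^2,\qquad X_j'=\sum_{p\ne q}(1-t_p-t_q)(\Delta_j)_{pq}v_pv_q ,$$
where $v_p$ denotes a coordinate of $v$. Both $X_j$ and $X_j'$ are conditionally centered, bounded in absolute value by $s_jma_j$, and of conditional variance at most $2s_j^2a_j^2$. Also $\|\Delta_jv\|^2\le s_j^2V_jma_j$, and
$$\mathbb E_j\|\Delta_jv\|^2=s_j^2\sum_qw_qv_q^2(V_j-w_q)\ge\left(\alpha-\frac\alpha{4V_j}\right)a_j .$$
Put $\rho_j=a_j/V_j$ and write $\rho_{j+1}=\rho_j(1+D_j)$, with $D_j=0$ if $a_j=0$. The preceding estimates give
$$\mathbb E_jD_j\le\frac{\alpha}{V_j},\qquad\mathbb E_jD_j^2\le\frac{C\alpha}{V_j},\qquad|D_j|\le Cm^{-6}.$$
For $u=\sqrt{\ell b}\in[1,m]$ it follows that
$$\mathbb E_j(1+D_j)^u\le\mathbb E_je^{uD_j}\le\exp(C_1u^2\alpha/V_j)$$
with an absolute constant $C_1$. Let $\beta=(C_1+1)\sqrt{\ell/b}$. Since $\rho_0\le1/(4V_0)$, the maximal inequality for nonnegative supermartingales and (4) yield
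$$\Pr\left\{\max_j\rho_j>\frac{e^\beta}{4V_0}\right\}\le e^{-u\beta+C_1u^2/b}=e^{-\ell}.$$

Let $\tilde X_j=X_j$ if $\rho_0,\dots,\rho_j$ are all at most this threshold, and $\tilde X_j=0$ otherwise. The sums $\sum X_j$ and $\sum\tilde X_j$ both lie in $[-1,1]$, and they agree with probability at least $1-e^{-\ell}$. By (3) and (4),
$$\mathbb E_j\tilde X_j^2\le\sigma_j^2:=\left(1+\frac1{3b}\right)\frac{e^{2\beta}\alpha V_j}{8V_0^2},\qquad\sum_{j<N}\sigma_j^2\le\frac{\chi^2}{8V_0}.$$

*Gaussian comparison.* We use Lindeberg's replacement method. Let
$$F_j(x)=\mathbb EF(x+\tau_jg),\qquad\tau_j^2=m^{-4}+\sum_{j\le i<N}\sigma_i^2 .$$
Each $F_j$ is convex, and $|F_j'''|\le Cm^4$. Both $|\tilde X_j|$ and $\sigma_j$ are at most $Cm^{-6}$. Taylor's formula, with $F_{j+1}''\ge0$, gives
$$\mathbb E_jF_{j+1}(x+\tilde X_j)\le\mathbb EF_{j+1}(x+\sigma_jg)+Cm^{-2}\sigma_j^2=F_j(x)+Cm^{-2}\sigma_j^2 .$$
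Iterating and using $F\le F_N$, we obtain $\mathbb EF(\sum\tilde X_j)\le F_0(0)+Cm^{-2}$. Since $\mathbb EF(sg)$ is nondecreasing and 1-Lipschitz in $s\ge0$, we have $F_0(0)\le\mathbb EF(\chi g/\sqrt{8V_0})+m^{-2}$. □

## 5 The rounding algorithm

The algorithm has parameters $k>0$ and $b\ge1$, and its analysis uses a number $\ell\in[1,b]$.

1. If $V(T)\le\max\{k,b\}$, put $A=T$. Otherwise obtain $T'$ from Lemma 3 and put
$$A=\theta T+(1-\theta)T',\qquad\theta=k/V(T).$$
2. Fold $A$ by Lemma 2, obtaining $B$ and $\lambda$.
3. Return the projection $P$ of Lemma 1 and the threshold $c'=\sqrt\lambda\,c$.

Write $\delta=\delta(A)$ and $Z_i=r_i\langle(A-T)v_i,v_i\rangle$. In the second case of step 1, inequality (2) gives
$$\delta\le\langle A,I-T'\rangle\le k+b+\theta\langle T,T-T'\rangle .$$
The variance of the comparison Gaussian for $Z_i$ is $\chi^2$ times
$$\frac{(1-\theta)^2}{8V(T)}=\frac{\theta(1-\theta)^2}{8k}\le\frac1{54k}.$$
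With $\sigma=\chi/\sqrt{54k}$, Lemma 3 therefore gives
$$\mathbb E(\delta-k)_+\le b+\sqrt d,\qquad\mathbb EF(Z_i)\le\mathbb EF(\sigma g)+C(e^{-\ell}+m^{-2})\tag{5}$$
for all convex 1-Lipschitz $F$. These bounds also hold in the first case, where $\delta\le V(T)$ and $Z_i=0$.

If $Y_i$ is the error of Lemma 2 at $v_i$, then
$$M_i(P,c')=\lambda\big(M_i(T,c)-Z_i\big)-r_iY_i,\tag{6}$$
with $\mathbb E|Y_i|\le C/\sqrt d$ and $\mathbb E\max_i|Y_i|\le C\sqrt{(\ln m)/d}$.

So a tail of mass $k$ shrinks the margins by a fraction $k/d$, and reducing the tail to this mass adds noise of size $(54k)^{-1/2}$. The cube root comes from balancing the two effects.

*Proof of Theorem 1 (i).* Take
$$k=\eta_*\varepsilon d,\qquad b=\varepsilon^{3/2}d=\sqrt d/\gamma,\qquad\ell=1+\tfrac12\ln d .$$
Then $\ell\le b$ and $\ell/b\le Cd^{-1/3}\le C\varepsilon$, so $\chi\le1+C\sqrt\varepsilon$. By (1), $\sigma/\gamma=\chi s_*\varepsilon$.

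From $h_\gamma(\lambda t)=\lambda(1+\delta/d-t/\gamma)_+$ and (6) we get
$$h_\gamma(M_i(P,c'))\le h_\gamma(M_i(T,c))+\left(\frac kd+\frac{Z_i}\gamma\right)_++\frac{(\delta-k)_+}d+\frac{|Y_i|}\gamma .$$
The three added terms are nonnegative, so the inequality also holds for $f_\gamma$. By (5) their total expectation is at most
$$\varepsilon\,\mathbb E(\eta_*+\chi s_*g)_++C\varepsilon^{3/2}\le\kappa\varepsilon+C\varepsilon^{3/2}.$$
Now average over $i$. □

*Proof of Theorem 2 (i).* Take $k=\omega d/3$, $b=\omega^{3/2}d$ and $\ell=2\ln m$. Then $\ell/b=8\gamma^2\omega^{3/2}\le1$.

Choose $t\ge0$ with $\Pr\{g>t\}=1/m$. Jensen's inequality gives $\exp(u\,\mathbb E[g\mid g>t])\le me^{u^2/2}$ for all $u$, so $\mathbb E[g\mid g>t]\le\sqrt{2\ln m}$. By (5),
$$\begin{aligned}\mathbb E\max_i(Z_i)_+&\le\sigma t+\sum_i\mathbb E(Z_i-\sigma t)_+\\&\le\sigma\,\mathbb E[g\mid g>t]+\frac Cm\le\frac23\chi\gamma\omega+\frac Cm .\end{aligned}$$
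From (6) and $1-\delta/d\le\lambda\le1$ we have
$$\hat M(P,c')\ge\gamma\left(1-\frac\delta d\right)-\max_i(Z_i)_+-\max_i|Y_i| .$$
In expectation the two main losses are $\gamma\omega/3$ and $2\gamma\omega/3$. All other terms are $O(\gamma\omega^{3/2})$, because $\gamma\omega^{3/2}=\sqrt{(\ln m)/(4d)}$ and $m>d$. □

## 6 Extremal samples

All three lower bounds use one construction. Let $\gamma\le1/8$, let $n\le d$ be even, and choose orthogonal subspaces $H_1$ and $H_2$ of dimensions $d-n/2$ and $n$. Put
$$T_\circ=I_{H_1}\oplus\tfrac12I_{H_2}\in\mathcal F_d,\qquad c_\circ^2=\tfrac12-\gamma .$$
A *probe* is a unit vector in $H_1$ or a vector of length $\sqrt2$ in $H_2$. A probe $u$ generates two constraints of the form $(v/2,-v/2,r)$: a positive one with $v=(1/2-2\gamma)^{1/2}u$, and a negative one with $v=u/\sqrt2$. Both have $\|v\|\le1$, and both have margin exactly $\gamma$ under $(T_\circ,c_\circ)$.

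Given $P\in\mathcal P_d$ and a threshold $c$, define $\eta$, $X$ and $\mu$ by
$$c^2=(1-\eta)c_\circ^2,\qquad X(u)=\|Pu\|^2-(1-\eta),\qquad\mu=\frac{1-4\gamma}{2\gamma}\ge\frac1{4\gamma}\ge2 .$$
For the two constraints of a probe, the values of $1-M/\gamma$ are
$$\eta+\mu X\qquad\text{and}\qquad\eta-(\mu+2)X.\tag{7}$$
The larger of these is at least $\eta+\mu|X|$. For probes in $H_1$ we have $\eta-X=1-\|Pu\|^2\ge0$, and hence
$$\eta+\mu|X|\ge(\eta-X)+|X|\ge\max\left\{|\eta|,\,1-\|Pu\|^2\right\}.\tag{8}$$

Let $P_1,P_2$ be the compressions of $P$ to $H_1,H_2$, and put $y=1-\operatorname{tr}P_1/\dim H_1\ge0$. The mean of $X$ over uniform probes in $H_1$ is $\eta-y$. We write $x$ for its mean over uniform probes in $H_2$.

Let $\zeta$ have density proportional to $(1-t^2)^{n/4-1}$ on $[-1,1]$. It is distributed as a coordinate of a uniform unit vector in $\mathbb R^{n/2+1}$. Normalizing a Gaussian vector gives a coupling with
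$$\mathbb E\left|\zeta-\sqrt{2/n}\,g\right|\le C/n.\tag{9}$$
The next lemma says that a projection which preserves $H_1$ must fluctuate on $H_2$.

**Lemma 4.** *The $n/2$ smallest eigenvalues of $P_2$ have sum at most $yd$. There is $a\in[0,1]$ with*
$$a\ge1-\eta+x-4yd/n$$
*such that, for a uniform probe in $H_2$ and every even convex $F$, we have $\mathbb EF(X)\ge\mathbb EF(a\zeta)$.*

*Proof.* The kernel of $P$ meets $H_1\oplus H_2$ in dimension at least $n/2$. Let $Q$ project onto an $n/2$-dimensional subspace of this intersection, and let $Q_1,Q_2$ be its compressions. From $Q\le I-P$ we get $\operatorname{tr}Q_1\le yd$, so $\operatorname{tr}Q_2\ge n/2-yd$. Since $Q_2\le I-P_2$ and $Q_2$ has rank at most $n/2$, the $n/2$ largest eigenvalues of $I-P_2$ have sum at least $n/2-yd$. This is the first assertion.

Let $p_+$ and $p_-$ be the averages of the upper and lower halves of the spectrum of $P_2$, and let $u_\pm$ be the corresponding components of the probe. Then $\zeta=(\|u_+\|^2-\|u_-\|^2)/2$ has the stated density, and
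$$\mathbb E[X\mid\zeta]=x+a\zeta,\qquad a=p_+-p_-=1-\eta+x-2p_- .$$
The bound on $a$ follows from $p_-\le2yd/n$. Jensen's inequality and the symmetry of $\zeta$ and $F$ give $\mathbb EF(X)\ge\mathbb EF(x+a\zeta)\ge\mathbb EF(a\zeta)$. □

The truncation in $f_\gamma$ is handled by a standard moment comparison.

**Lemma 5.** *Let $G$ be a constant plus a quadratic form, evaluated at a uniform point of a sphere or at a vector of 8-wise independent uniform signs. Then*
$$\|G\|_4\le3\|G\|_2,\qquad\min\{1,\|G\|_2\}\le C\,\mathbb E\min\{1,|G|\}.$$

*Proof.* For signs and for Gaussian vectors, the first inequality is hypercontractivity in degree two [15]. On the sphere, absorb the constant into the quadratic form. Multiplication by an independent chi-square variable $\varrho$ produces a Gaussian quadratic form, so $\|\varrho\|_4\|G\|_4\le3\|\varrho\|_2\|G\|_2$, which suffices. The Paley-Zygmund inequality now bounds $\Pr\{|G|\ge\|G\|_2/2\}$ below by an absolute constant. This gives the second inequality. □

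*Proof of Theorem 1 (ii).* We may assume that $\gamma+\sqrt\varepsilon$ is smaller than a suitable absolute constant, since otherwise the bound is trivial. Put
$$n=2\lceil6\eta_*\varepsilon d\rceil\le d,\qquad w=16\gamma+\sqrt\varepsilon\le\tfrac12 .$$
Note that $n\ge\varepsilon^{-2}$. Draw a uniform probe from $H_1$ with probability $w$, and otherwise from $H_2$. Take its negative constraint with probability $\mu/(2\mu+2)\in[1/3,1/2]$, and otherwise its positive one.

Let $L$ and $R$ be the expected hinge loss and margin error of $(P,c)$ under this distribution. It suffices to bound $R$. Indeed, the losses are Lipschitz in $v$ uniformly in $(P,c)$, so a finite sample from the support approximates $R$ uniformly to any accuracy. We may also assume $R\le\varepsilon$, since $\kappa<1$.

By (7), each of the two types of probe satisfies
$$\mathbb E\min\{1,(\eta+\mu|X|)_+\}\le3\varepsilon/w\le3\sqrt\varepsilon .$$
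Then (8) gives $|\eta|\le3\sqrt\varepsilon$, so $\mathbb E\min\{1,\mu|X|\}\le6\sqrt\varepsilon$ for both types. Lemma 5 yields $\|\mu X\|_4\le C\sqrt\varepsilon$. Since $h_\gamma-f_\gamma\le h_\gamma^4$, we conclude that
$$|\eta|+|x|\le C\sqrt\varepsilon,\qquad L-R\le C\varepsilon^2.\tag{10}$$

Given the probe, the term added to $\eta$ in (7) has mean zero and absolute value at least $\mu|X|$. A convex function lies above the extension of any chord outside that chord's interval. The conditional hinge loss is therefore at least $\psi(\mu X)$, where
$$\psi(t)=\tfrac12\big((\eta+t)_++(\eta-t)_+\big)\ge\tfrac12(\eta+|t|).$$

On $H_1$, using $y\ge0$ and $\mu\ge2$, we get
$$\mathbb E\psi(\mu X)\ge\tfrac12\big(\eta+\mu|\eta-y|\big)\ge\tfrac\mu4|\eta-y|.\tag{11}$$

On $H_2$, Lemma 4 and (10) give $a\ge1-y/(3\eta_*\varepsilon)-C\sqrt\varepsilon$. By (1),
$$\mu\sqrt{2/n}=\tfrac32s_*\varepsilon\left(1+O(\gamma+\varepsilon^2)\right).$$
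Apply Lemma 4 and (9), and restrict the resulting Gaussian expectation to the event $g>-z$. With (1) this gives
$$\begin{aligned}\mathbb E\psi(\mu X)&\ge\mathbb E\left(\eta+\tfrac32s_*\varepsilon ag\right)_+-C\varepsilon(\gamma+\varepsilon)\\&\ge\eta\Phi(z)+\kappa\varepsilon a-C\varepsilon(\gamma+\varepsilon)\\&\ge\kappa\varepsilon+(\eta-y)\Phi(z)-C\varepsilon(\gamma+\sqrt\varepsilon).\end{aligned}\tag{12}$$

Add (11) and (12) with weights $w$ and $1-w$. Since $w\mu/4\ge1$, the terms in $\eta-y$ have nonnegative sum. Thus $L\ge\kappa\varepsilon-C\varepsilon(\gamma+\sqrt\varepsilon)$, and (10) transfers this bound to $R$. □

*Proof of Theorem 2 (ii).* Fix $\beta\in(0,1)$ and put $n=2\lceil2\omega d\rceil$ and $t=\beta\sqrt{4(\ln m)/n}$. The assumptions imply
$$t\to0,\qquad\mu t=(\beta+o(1))\omega,\qquad1/n=o(t),\qquad n\le d=m^{o(1)}.$$
The density of $\zeta$ is at least $1/2$ at zero. Integrating it over $t\le|\zeta|\le t+1/n$ gives
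$$\pi_0:=\frac{\Pr\{|\zeta|\ge t\}}{3n}\ge\frac{\left(1-(t+1/n)^2\right)^{n/4}}{3n^2}=m^{-\beta^2-o(1)} .$$

Consider the sets $\{u:|\langle Qu,u\rangle|>s\}$ of probes in $H_2$, with $Q$ symmetric and $s$ real. They are unions of two halfspaces in the variables $uu^\top$, so their VC dimension is $O(n^2)$. By the net theorem of Haussler and Welzl [7], some collection of
$$O\left(n^2\pi_0^{-1}\ln(n/\pi_0)\right)\le m^{\beta^2+o(1)}$$
probes meets every such set of measure at least $\pi_0$. Add orthogonal bases of $H_1$ and $H_2$ consisting of probes. Take both constraints of every probe, and repeat constraints to reach size $m$.

Suppose that $\hat M(P,c)=\gamma(1-e)$ with $e\le\omega$. By (7), every chosen probe satisfies $\eta+\mu|X|\le e$. By (8), $|\eta|\le\omega$, and so $|X|\le2\omega/\mu=o(\omega)$ on these probes. Averaging over the two bases shows that $\eta-y$ and $x$ are $o(\omega)$. Hence $a\ge1-y/\omega-o(1)$.

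We claim that some chosen probe has $|X|\ge s:=at-1/n$. This is trivial if $s\le0$. Otherwise $|X|\le3$ and Lemma 4 give
$$3\Pr\{|X|>s\}\ge\mathbb E(|X|-s)_+\ge\mathbb E(a|\zeta|-s)_+\ge3\pi_0,$$
so the net contains such a probe. Consequently
$$e\ge\eta+\mu s\ge y+\beta(\omega-y)-o(\omega)\ge\beta\omega-o(\omega).$$
All error terms are uniform in $(P,c)$. Let $\beta$ tend to $1$ sufficiently slowly. □

## 7 Computational hardness

We now restrict the probes in $H_2$ so that a projection can avoid the fluctuations, but only by solving a hard problem. As in the discrepancy lower bounds of Charikar, Newman and Nikolov [4] and of Spielman and Zhang [18], we start from set splitting. A sign vector *splits* a four-element set if its sum over that set is zero.

**Theorem 4** (Guruswami [6]; in this form [18], Lemma 3.2). *There is $\beta_0>0$ with the following property. Given a family of four-element sets in which every element occurs at most three times, it is NP-hard to distinguish whether some sign vector splits all sets, or every sign vector leaves at least a fraction $\beta_0$ unsplit.*

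*Proof of Theorem 3.* Discard unused elements. Take an even number of disjoint copies of the instance, so that the number $n$ of elements is at least $\gamma^{-2}$. Both alternatives are preserved, and there are at least $n/4$ sets. In the satisfiable case we can reverse the signs on half of the copies, so the solution may be assumed to have total sum zero.

Put $d=\lceil\gamma n^{3/2}\rceil\ge n$. Then $\varepsilon=(\gamma^2d)^{-1/3}$ satisfies
$$\varepsilon\le1,\qquad\varepsilon d\le2n,\qquad\gamma\varepsilon\le n^{-1/2}.\tag{13}$$
Use the construction of section 6 with $H_2=\mathbb R^n$ and three families of probes:

1. an orthonormal basis of $H_1$;
2. the vectors $\sqrt{2/n}\,\xi$, where $\xi$ runs through an explicit 8-wise independent family of sign vectors of polynomial size [1];
3. the vectors $2^{-1/2}\sum_{i\in\Lambda}\pm e_i$, for every set $\Lambda$ of the instance and all sixteen choices of signs.

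Include both constraints of every probe, with repetitions so that each family has weight $1/3$. The construction takes time polynomial in the instance size and $1/\gamma$.

Suppose that a sign vector $s$ splits all sets and has sum zero. Then
$$P=I_{H_1}\oplus\operatorname{diag}\big((1+s_i)/2\big)$$
has rank $d$, and $\|Pu\|^2=1$ on every probe. Thus $\hat L_\gamma(P,c_\circ)=0$.

Conversely, suppose that $\hat R_\gamma(P,c)\le\nu\varepsilon$ with $\nu$ small. By (7), each family satisfies $\mathbb E\min\{1,(\eta+\mu|X|)_+\}\le6\nu\varepsilon$. The first family, with (8) and (13), gives
$$|\eta|\le6\nu\varepsilon,\qquad yd\le12\nu n.$$
The other two families therefore satisfy
$$\mathbb E\min\{1,\mu|X|\}\le12\nu\varepsilon.\tag{14}$$

Write $p_{ij}$ for the entries of $P_2$. For the second family, Lemma 5, (13) and (14) give
$$\mathbb EX^2=\left(\frac2n\operatorname{tr}P_2-1+\eta\right)^2+\frac8{n^2}\sum_{i\ne j}p_{ij}^2\le\frac{C\nu^2}n .$$
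So $\operatorname{tr}P_2\ge n/2-C\nu n$ and $\sum_{i\ne j}p_{ij}^2\le C\nu^2n$.

By Lemma 4, the lower half of the spectrum of $P_2$ has sum at most $12\nu n$. The upper half then has sum at least $n/2-C\nu n$. Bounding $t(1-t)$ by $t$ on the lower half and by $1-t$ on the upper half, we get $V(P_2)\le C\nu n$. Hence
$$\sum_ip_{ii}(1-p_{ii})=V(P_2)+\sum_{i\ne j}p_{ij}^2\le C\nu n .$$

Call $i$ *good* if $p_{ii}$ is within $1/8$ of $\{0,1\}$. At most $C\nu n$ elements are not good, and they meet at most a fraction $C\nu$ of the sets. Put $s_i=1$ if $p_{ii}\ge1/2$, and $s_i=-1$ otherwise.

If a set $\Lambda$ of good elements is not split by $s$, then $|\sum_{i\in\Lambda}p_{ii}-2|\ge1/2$. The mean of $X$ over its sixteen probes is $\frac12\sum_{i\in\Lambda}p_{ii}-1+\eta$, which has absolute value at least $1/8$. At least one of these probes therefore has $\mu|X|\ge1/4$. By (14), such sets make up a fraction at most $64\cdot12\nu$.

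Altogether $s$ leaves at most a fraction $C\nu$ of the sets unsplit. For a sufficiently small absolute constant $\nu$ this is less than $\beta_0$. The second alternative of Theorem 4 therefore implies case (b). □

Theorems 1 and 3 determine the order of the best efficiently attainable excess loss, unless NP = RP. We have not determined its leading constant: $\kappa$ is optimal relative to the convex hull, but a stronger relaxation might do better relative to the best projection.
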